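\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bi}{\mathbf i}
\newcommand{\gv}{\mathrm g}
\newcommand{\h}{\mathsf H}

\title{\bf iDroop under power limits: The lead--lag ratios that are globally stable on every linear swing network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which tunings of the dynamic droop controller iDroop keep their stability guarantee when the commanded power passes through a saturation, a deadband, or any other nondecreasing Lipschitz curve. The setting is the damped swing model with lossless linear power flows, for which Mallada proved convergence with unconstrained inverters. The deciding parameter is the ratio of the controller's high-frequency gain to its droop gain. We construct explicit intervals $I_\alpha$, $0\le\alpha\le2$, running from $(0,1]$ to $[1,\infty)$. If all ratios lie in one of them, the network converges globally and exponentially to the optimal constrained allocation, whatever its topology, inertias, dampings, gains and filter speeds.

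No other set of ratios has this property. If a set is contained in no $I_\alpha$, some network of saturating inverters with ratios in that set has a sustained oscillation. When first-order turbines with nonlinear governors are also allowed, only $[1,\infty)$ and its subsets remain. We also give a decentralized damping bound that suffices for ratios outside the chosen interval.
\end{abstract}

\section{Introduction}

Droop control is valued because each device can be set up without knowing the grid it joins. Its single gain, however, fixes both the steady-state power sharing and the transient response. The iDroop controller of Mallada~\cite{M16} separates the two by replacing the gain with a first-order lead--lag filter. Theorems~3 and~4 of~\cite{M16} show that, under a decentralized sufficient condition, the network still converges to the optimal allocation. Later work showed that lag tuning attenuates measurement noise, while lead tuning rejects power disturbances and can remove the frequency Nadir~\cite{JPM17,JPM21}.

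This guarantee assumes that an inverter delivers whatever power is requested. A large contingency is precisely when that assumption fails. The filter is then followed by a saturation, and the cascade need not be passive even though both of its parts are.

The stability theory of iDroop has since been developed for linear models. Pates and Mallada treat arbitrary heterogeneous networks and delays~\cite{PM16}, and give a scale-free criterion based on a common multiplier, together with a converse~\cite{PM19}. They mention, without pursuing it, a nonlinear extension by Zames--Falb multipliers~\cite[Remark~2]{PM19}. Recent decentralized certificates cover richer small-signal models~\cite{SG26,HL26}. The model of~\cite{JPM21} contains a governor deadband, but its analysis takes the deadband to be either never exceeded or of zero width; the general case is simulated in~\cite{JCVM19}.

Nonlinear devices are covered when they are static and monotone~\cite{ZTLL14}, or when each bus satisfies a gain, passivity or secant condition~\cite{ZL14,KDL16,ML18}. These last three works also allow sinusoidal power flows, which we do not. Their conditions make the bus passive, and this can fail for a lightly damped bus with a saturating lead controller (Remark~\ref{rem:passive}). Power limits can also be enforced by a different, primal--dual controller~\cite{IG26}.

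This paper extends the convergence theorem of~\cite{M16}, in the same network model, to inverters and governors with arbitrary nondecreasing Lipschitz response curves. The convergence is global and exponential (Theorem~\ref{thm:conv}). Among guarantees that restrict only the lead--lag ratios, ours are the best possible (Theorem~\ref{thm:exact}). In particular, an all-lag fleet and an all-lead fleet are both always stable, yet a mixed fleet can oscillate. We determine exactly which mixtures of ratios are safe.

Our sufficiency proof uses the inequality of O'Shea, Zames and Falb~\cite{OS67,ZF68} and the homotopy argument of~\cite{MR97}. As in~\cite{PM19}, all buses share one multiplier, here the power $|\xi|^\alpha$ of the Fourier variable. The case $\alpha=0$ is ordinary passivity, and $\alpha=2$ is akin to Krasovskii passivity~\cite{KKS21}. Our necessity proof is related to converse passivity theorems~\cite{KvdS18}, and to the construction of destabilizing nonlinearities from the failure of a multiplier test~\cite{SC21,KS23}. Such tests are not necessary for a fixed feedback loop~\cite{K26}. Exactness here comes from the freedom to connect many devices through a network.

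\emph{Paper Organization:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:diss} constructs the intervals $I_\alpha$ and proves a dissipation inequality for one device. Section~\ref{sec:main} establishes optimality, convergence and the converse. Section~\ref{sec:num} evaluates the conditions for the tunings of~\cite{M16}, and Section~\ref{sec:end} concludes.

\section{Network Model}\label{sec:model}

We write $\bi$ for the imaginary unit, $(\cdot)^\h$ for the conjugate transpose, and $\hat y(\xi)=\int y(t)e^{-\bi\xi t}dt$. The network is a connected graph on $n$ buses with positive line susceptances and weighted Laplacian $L_B$.

\subsection{Generators and Loads}

Finitely many devices are attached to the network. Device $j$ sits at bus $i(j)$ and injects the power $q_j$. Phases and frequencies obey
\begin{equation}\label{eq:swing}
\dot\theta_i=\omega_i,\qquad
M_i\dot\omega_i=p_i-d_i\omega_i-(L_B\theta)_i+\sum_{j:\,i(j)=i}q_j ,
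\end{equation}
with $M_i,d_i>0$ and constant injections $p_i$. In the notation of~\cite{M16}, $d_i=D_i+1/R_i^g$. Unconstrained inverters in constant power, droop or virtual inertia mode are absorbed into $p_i$, $d_i$ and $M_i$.

\subsection{Inverters and Governors}

A \emph{response curve} is a nondecreasing function $\phi_j:\R\to\R$ with a Lipschitz constant $\ell_j$. We consider three kinds of device.

\smallskip\noindent\emph{Linear iDroop} ($j\in ID$): This is the controller of~\cite{M16},
\begin{equation}\label{eq:idroop}
\dot x_j=-\delta_j\big(x_j+\omega_{i(j)}/R_j\big)-\nu_j\dot\omega_{i(j)},\qquad q_j=\phi_j(x_j),
\end{equation}
with $\phi_j(x)=x$, $\delta_j,R_j>0$ and $\nu_j\in\R$.

\smallskip\noindent\emph{Limited iDroop} ($j\in LD$): This is \eqref{eq:idroop} with any response curve and $\delta_j,R_j,\nu_j>0$. Its \emph{ratio} is $\rho_j=\nu_jR_j$. The filter is a lag if $\rho_j<1$ and a lead if $\rho_j>1$.

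\smallskip\noindent\emph{Governor} ($j\in GV$): This is a first-order turbine driven through any response curve,
\begin{equation}\label{eq:gov}
x_j=-\omega_{i(j)},\qquad \tau_j\dot q_j=-q_j+\phi_j(x_j),\qquad\tau_j>0 .
\end{equation}
It includes the turbine with deadband of~\cite{JPM21}.

\smallskip
In every case $x_j=-c_j(s)\omega_{i(j)}$ and $q_j=h_j(s)\phi_j(x_j)$. Inverters have $c_j=(\nu_js+\delta_j/R_j)/(s+\delta_j)$ and $h_j=1$. Governors have $c_j=1$ and $h_j=1/(1+\tau_js)$.

We call the devices in $LD\cup GV$ \emph{nonlinear}. The \emph{type} $\sigma_j$ of a nonlinear device is its ratio if $j\in LD$, and the symbol $\gv$ if $j\in GV$. Define
\begin{equation}\label{eq:F}
F_j(\xi)=\frac{\overline{h_j(\bi\xi)}}{c_j(\bi\xi)},\qquad
f_\rho(\xi)=\frac{\rho+\bi\xi}{1+\bi\xi},\qquad f_\gv(\xi)=\frac1{1-\bi\xi}.
\end{equation}
Then $F_j(\xi)=f_\gv(\tau_j\xi)$ for a governor, and $F_j(\xi)=\nu_j^{-1}f_{\rho_j}(\tau_j\xi)$ with $\tau_j=\rho_j/\delta_j$ for a limited inverter.

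\subsection{Network Dynamics}

The state consists of $L_B\theta\in\mathbf 1^\perp$, $\omega$, the inverter variables $x_j$ and the turbine powers $q_j$. The vector field is globally Lipschitz. At a steady state all frequencies equal a common value $\omega_0^*$, and summing \eqref{eq:swing} gives
\begin{equation}\label{eq:balance}
\sum_i(p_i-d_i\omega_0^*)+\sum_j\phi_j\big(-c_j(0)\omega_0^*\big)=0 .
\end{equation}
The left side is a decreasing bijection of $\R$. Hence the steady state exists and is unique, with $x_j^*=-c_j(0)\omega_0^*$ and $q_j^*=\phi_j(x_j^*)$.

Let $z$ be the deviation of the state from its steady-state value. For the nonlinear devices put $y_j=x_j-x_j^*$ and $\varphi_j(y_j)=\phi_j(x_j^*+y_j)-\phi_j(x_j^*)$. Then
\begin{equation}\label{eq:lure}
\dot z=Az+B\varphi(y),\qquad y=Cz,
\end{equation}
where $A,B,C$ depend neither on $p$ nor on the response curves.

\section{Dissipation under Power Limits}\label{sec:diss}

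The linear part of the network dissipates energy at each frequency separately. We may therefore weight the frequencies as we wish, provided that all devices use the same weight. This section identifies the devices that are dissipative for the weight $|\xi|^\alpha$, where $|\xi|^0:=1$.

\subsection{Admissible Ratios}

For $0<\alpha<2$ and $t>0$ let
\begin{equation}\label{eq:g}
g_\alpha(t)=te^{-t}\left[\int_0^1\frac{2\cosh(tu)-2}{u^{1+\alpha}}\,du-\int_1^\infty\frac{2-e^{-tu}}{u^{1+\alpha}}\,du\right],
\end{equation}
and define
\begin{equation}\label{eq:I}
I_0=(0,1],\qquad
I_\alpha=\Big[1-\frac1{\max_{t>0} g_\alpha},\ 1-\frac1{\min_{t>0} g_\alpha}\Big],\qquad
I_2=[1,\infty).
\end{equation}
The corresponding sets of types are $\mathcal I_\alpha=I_\alpha$ for $\alpha<2$ and $\mathcal I_2=I_2\cup\{\gv\}$.

\begin{lemma}[Admissible Intervals]\label{lem:I}
For $0<\alpha<2$ the function $g_\alpha$ attains a negative minimum and a maximum larger than $1$. Thus $I_\alpha$ is a compact subinterval of $(0,\infty)$ with $1$ in its interior. Both endpoints increase strictly with $\alpha$, and none of the intervals $I_\alpha$, $0\le\alpha\le2$, contains another.
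\end{lemma}

\begin{proof}
The function $g_\alpha$ is continuous, and $g_\alpha(t)\sim-t/\alpha$ as $t\to0$. As $t\to\infty$,
\[
g_\alpha(t)=t\int_{1/2}^1e^{-t(1-u)}u^{-1-\alpha}du+O(t^3e^{-t/2})=1+\frac{1+\alpha}t+O(t^{-2}).
\]
This proves the first claim. The first integral in \eqref{eq:g} increases strictly with $\alpha$ and the second decreases. So $g_\alpha(t)$ and its two extreme values increase strictly with $\alpha$, and the remaining claims follow.
\end{proof}

The intervals arise from a representation of L\'evy--Khintchine form (see~\cite{BF75}) in which the density may change sign. For a real function $\kappa$ with $\int\min(1,t^2)|\kappa(t)|dt<\infty$, set
\[
\Lambda_\kappa(\xi)=\int_\R\big(1-e^{-\bi\xi t}-\bi\xi t\,\mathbf 1_{|t|<1}\big)\kappa(t)\,dt .
\]
We have $\Lambda_\kappa(0)=0$, and $\Lambda_\kappa(\xi)=o(\xi^2)$ at infinity by dominated convergence. Away from the origin, the inverse Fourier transform of $\Lambda_\kappa$ equals $-\kappa$.

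\begin{lemma}[Kernel Representation]\label{lem:kernel}
For every type $\sigma$ and every $\alpha\in[0,2]$,
\begin{equation}\label{eq:LK}
|\xi|^\alpha f_\sigma(\xi)=\beta_0+\bi\beta_1\xi+\beta_2\xi^2+\Lambda_\kappa(\xi)
\end{equation}
with $\beta_0,\beta_2\ge0$, $\beta_1\in\R$, and $\kappa$ as above and continuous off the origin. Moreover, $\kappa\ge0$ if and only if $\sigma\in\mathcal I_\alpha$.
\end{lemma}

\begin{proof}
Let $E(t)=e^{-t}\mathbf 1_{t>0}$. Then $\hat E(\xi)=1/(1+\bi\xi)$, $f_\rho=1+(\rho-1)\hat E$ and $f_\gv(\xi)=\hat E(-\xi)$. We will represent $|\xi|^\alpha$ and $|\xi|^\alpha\hat E$ in the form \eqref{eq:LK}, with real coefficients and with densities $\kappa^0$ and $\kappa^1$. This gives
\[
\kappa=\kappa^0+(\rho-1)\kappa^1\ \text{ for }\sigma=\rho,\qquad \kappa(t)=\kappa^1(-t)\ \text{ for }\sigma=\gv .
\]
The signs of $\beta_0$ and $\beta_2$ then follow from \eqref{eq:LK} at $\xi=0$ and as $\xi\to\infty$.

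For $\alpha\in\{0,2\}$ we have $\kappa^0=0$. The function $1-\hat E$ differs from $\Lambda_E$ by a real multiple of $\bi\xi$. The identities $\hat E=1-(1-\hat E)$ and $\xi^2\hat E=(1-\hat E)-\bi\xi$ therefore give $\kappa^1=-E$ for $\alpha=0$ and $\kappa^1=E$ for $\alpha=2$. The sign claim follows in both cases.

For $0<\alpha<2$ there is $\gamma_\alpha>0$ such that
\begin{equation}\label{eq:frac}
|\xi|^\alpha=\gamma_\alpha\int_0^\infty(2-2\cos\xi u)\,u^{-1-\alpha}du .
\end{equation}
So $\kappa^0=\gamma_\alpha|t|^{-1-\alpha}$. By \eqref{eq:frac}, the inverse transform of $|\xi|^\alpha\hat E$ equals $-\kappa^1$ away from the origin, where
\[
\kappa^1(t)=\gamma_\alpha\int_0^\infty\frac{E(t+u)+E(t-u)-2E(t)}{u^{1+\alpha}}\,du .
\]
For $t>0$, rescaling $u$ by $t$ gives $\kappa^1=g_\alpha\kappa^0$. For $t<0$, we have $\kappa^1(t)=\gamma_\alpha\int_0^\infty e^{-u}(u+|t|)^{-1-\alpha}du$, which lies in $(0,\kappa^0(t))$. Since $g_\alpha$ is bounded, $\Lambda_{\kappa^1}$ is defined.

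The inverse transform of $|\xi|^\alpha\hat E-\Lambda_{\kappa^1}$ is supported at the origin, so this difference is a polynomial. It vanishes at $0$, is $o(\xi^2)$, and is conjugated by $\xi\mapsto-\xi$. Hence it is a real multiple of $\bi\xi$, which proves \eqref{eq:LK}.

For $\sigma=\rho$, the density is positive on $t<0$. It is nonnegative on $t>0$ exactly when $1+(\rho-1)g_\alpha\ge0$, that is, when $\rho\in I_\alpha$. For $\sigma=\gv$ it takes negative values because $g_\alpha$ does.
\end{proof}

\subsection{A Dissipation Inequality}

For real signals in the Sobolev space $H^1(\R)$ define
\[
\langle y,u\rangle_\alpha=\frac1{2\pi}\re\int|\xi|^\alpha\,\hat u(\xi)^\h\hat y(\xi)\,d\xi,\qquad\|y\|_\alpha^2=\langle y,y\rangle_\alpha .
\]
Thus $\|\cdot\|_0$ is the $L^2$ norm. Transfer functions, and functions of $\xi$, act on signals as Fourier multipliers.

\begin{lemma}[Weighted Dissipation]\label{lem:diss}
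Let $\alpha\in[0,2]$ and $y\in H^1(\R)$. Let $\varphi$ be nondecreasing and $\ell$-Lipschitz with $\varphi(0)=0$. Then $\|\varphi(y)\|_\alpha\le\ell\|y\|_\alpha$. If $F(\xi)=f_\sigma(\tau\xi)$ with $\sigma\in\mathcal I_\alpha$ and $\tau>0$, then also $\langle Fy,\varphi(y)\rangle_\alpha\ge0$.
\end{lemma}

\begin{proof}
The first bound is immediate for $\alpha\in\{0,2\}$. Otherwise it follows from the identity $\|y\|_\alpha^2=\gamma_\alpha\int_0^\infty\|y(\cdot+u)-y\|_0^2\,u^{-1-\alpha}du$, a consequence of \eqref{eq:frac}.

For the second, rescale time so that $\tau=1$, and let $\Phi(x)=\int_0^x\varphi$. The function $\Phi(y)$ is integrable and vanishes at infinity, so $\int\dot y\,\varphi(y)\,dt=0$. Now insert \eqref{eq:LK}. Fubini's theorem applies because $(1+\xi^2)|\hat y|\,|\widehat{\varphi(y)}|$ is integrable. We obtain
\[
\langle Fy,\varphi(y)\rangle_\alpha=\beta_0\!\int y\varphi(y)\,dt+\beta_2\!\int\dot y\,\tfrac{d}{dt}\varphi(y)\,dt+\int\kappa(u)\!\int\big(y(t)-y(t-u)\big)\varphi(y(t))\,dt\,du .
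\]
The first two terms are nonnegative by monotonicity. The last is handled as in~\cite{ZF68}. By convexity its inner integrand is at least $\Phi(y(t))-\Phi(y(t-u))$, whose integral is zero, and $\kappa\ge0$ by Lemma~\ref{lem:kernel}.
\end{proof}

\section{iDroop with Power Limits}\label{sec:main}

\subsection{Steady State Optimality}

Assign to device $j$ the cost $J_j(q)=c_j(0)^{-1}\sup_x\big(xq-\int_0^x\phi_j\big)$. For linear iDroop this is the cost $R_jq^2/2$ of~\cite{M16}. If $\phi_j$ clips its argument to an interval containing $0$, it is the same cost with that interval as a capacity constraint. The next statement follows from the standard duality argument of~\cite{ZTLL14,KDL16}.

\begin{theorem}[Constrained Optimality]\label{thm:opt}
The allocation $q_j=q_j^*$, $\pi_i=-d_i\omega_0^*$ is the unique minimizer of $\sum_jJ_j(q_j)+\sum_i\pi_i^2/(2d_i)$ subject to $\sum_i(p_i+\pi_i)+\sum_jq_j=0$. It does not depend on the parameters $\nu_j$ and $\delta_j$.
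\end{theorem}

\begin{proof}
Feasibility is \eqref{eq:balance}, which involves neither $\nu_j$ nor $\delta_j$. By convex conjugacy, $q_j^*=\phi_j(x_j^*)$ gives $-\omega_0^*\in\partial J_j(q_j^*)$. Also $\pi_i/d_i=-\omega_0^*$. All marginal costs thus agree, which proves optimality. Each $J_j$ is strongly convex because $\phi_j$ is Lipschitz, so the minimizer is unique.
\end{proof}

\subsection{Stability Analysis}

We measure the distance from a ratio to $I_\alpha$ by
\[
\varepsilon_\alpha(\rho)=\min_{\rho'\in I_\alpha}\frac{|\rho-\rho'|}{\rho+\rho'} ,
\]
and write $ID_i$ and $LD_i$ for the inverters of each kind at bus $i$.

\begin{theorem}[Global Exponential Convergence]\label{thm:conv}
Let $\alpha\in[0,2]$, with $\alpha=2$ if $GV\ne\emptyset$. Suppose that every bus satisfies
\begin{equation}\label{eq:cond}
\bar d_i:=d_i+\sum_{j\in ID_i}\min\{\nu_j,R_j^{-1}\}\ >\ \sum_{j\in LD_i}\ell_j\max\{\nu_j,R_j^{-1}\}\,\varepsilon_\alpha(\rho_j).
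\end{equation}
Then there are $K_0,\lambda_0>0$ such that every solution of \eqref{eq:swing}--\eqref{eq:gov} satisfies $|z(t)|\le K_0e^{-\lambda_0t}|z(0)|$ for $t\ge0$. The constants are independent of $p$, and depend on the response curves only through the $\ell_j$.

In particular, if all ratios lie in $I_\alpha$ and $\nu_j\ge0$ on $ID$, the conclusion holds for all values of the remaining parameters.
\end{theorem}

\begin{proof}
Throughout, $K$ denotes a constant with the stated independence, whose value may change from line to line.

\smallskip\noindent\textbf{Step 1: $A$ is Hurwitz.} Let
\[
Y(s)=\diag\Big(M_is+d_i+\sum_{j\in ID_i}c_j(s)\Big)+L_B/s .
\]
We have $c_j(s)=\nu_j+(R_j^{-1}-\nu_j)\frac{\delta_j}{s+\delta_j}$, and $\re\frac{\delta_j}{s+\delta_j}\in[0,1]$ when $\re s\ge0$. Therefore
\begin{equation}\label{eq:Y}
\re\big(w^\h Y(s)w\big)\ge\sum_i\bar d_i|w_i|^2\qquad(w\in\C^n,\ \re s\ge0,\ s\ne0).
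\end{equation}
Suppose $Az=sz$ with $\re s\ge0$, and let $w$ be the frequency part of $z$. The turbine components of $z$ vanish, and the inverter components are $-c_j(s)w_{i(j)}$. If $s\ne0$, then $Y(s)w=0$, so $w=0$. If $s=0$, then $L_Bw=0$, so $w=w_0\mathbf 1$. Summing the swing equations gives $(\sum_id_i+\sum_{j\in ID}R_j^{-1})w_0=0$, and again $w=0$. In both cases the swing equations then give $z=0$.

\smallskip\noindent\textbf{Step 2: An a priori bound.} We claim that there is $\Gamma$ such that $\|z\|_0\le\Gamma\|r\|_0$ whenever $\lambda\in[0,1]$, $r\in L^2(\R)$, and $z\in H^1(\R)$ solves
\begin{equation}\label{eq:forced}
\dot z=Az+\lambda B\varphi(Cz)+r .
\end{equation}
Put $y=Cz$ and $u=\lambda\varphi(y)$. Split $z=z'+z''$, where $\hat z'=(\bi\xi-A)^{-1}B\hat u$ and $\hat z''=(\bi\xi-A)^{-1}\hat r$. By Step~1, $\|z''\|_\beta\le K\|r\|_0$ for $\beta\in\{0,\alpha\}$.

Let $w$ be the frequency part of $z'$, and let $j$ range over the nonlinear devices. Then $(Yw)_i=\sum_{j:\,i(j)=i}h_ju_j$ and $(Cz')_j=-c_jw_{i(j)}$. Both $c_j$ and $1/c_j$ are bounded on the imaginary axis. Setting $\eta_j=-c_j^{-1}y_j$ and using Lemma~\ref{lem:diss}, we get
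\begin{equation}\label{eq:aux}
\|\eta_j-w_{i(j)}\|_\beta\le K\|r\|_0,\qquad\|u\|_\beta+\|y\|_\beta\le K(\|w\|_\beta+\|r\|_0).
\end{equation}
By \eqref{eq:Y}, $\sum_i\bar d_i\|w_i\|_\beta^2\le\sum_j\langle w_{i(j)},h_ju_j\rangle_\beta$. By \eqref{eq:F}, $\langle\eta_j,h_ju_j\rangle_\beta=-\langle F_jy_j,u_j\rangle_\beta$. Hence
\begin{equation}\label{eq:energy}
\sum_i\bar d_i\|w_i\|_\beta^2\le-\sum_j\langle F_jy_j,u_j\rangle_\beta+K\|r\|_0(\|w\|_\beta+\|r\|_0).
\end{equation}

First take $\beta=\alpha$. For a governor, $\langle F_jy_j,u_j\rangle_\alpha\ge0$ by Lemma~\ref{lem:diss}. For $j\in LD$, let $\rho'\in I_\alpha$ attain $\varepsilon_\alpha(\rho_j)$, and set
\[
F_j'(\xi)=\frac{2\rho'R_j}{\rho_j+\rho'}\cdot\frac{\delta_j+\bi\xi}{\delta_j+\bi\rho'\xi},
\qquad\text{so that}\qquad
(F_j-F_j')(\xi)\,c_j(\bi\xi)=\frac{\rho_j-\rho'}{\rho_j+\rho'}\cdot\frac{\delta_j-\bi\rho'\xi}{\delta_j+\bi\rho'\xi}.
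\]
The last expression has modulus $\varepsilon_\alpha(\rho_j)$. Since $F_j'$ is a positive multiple of $f_{\rho'}(\rho'\xi/\delta_j)$, Lemma~\ref{lem:diss} gives $\langle F_j'y_j,u_j\rangle_\alpha\ge0$. Using also $|c_j(\bi\xi)|\le\max\{\nu_j,R_j^{-1}\}$, we find
\[
-\langle F_jy_j,u_j\rangle_\alpha\le\varepsilon_\alpha(\rho_j)\|\eta_j\|_\alpha\|u_j\|_\alpha\le\ell_j\max\{\nu_j,R_j^{-1}\}\,\varepsilon_\alpha(\rho_j)\|\eta_j\|_\alpha^2 .
\]
By \eqref{eq:cond} and \eqref{eq:aux}, these terms can be absorbed in \eqref{eq:energy}, leaving $\|w\|_\alpha^2\le K\|r\|_0(\|w\|_\alpha+\|r\|_0)$. Thus $\|w\|_\alpha$ and $\|y\|_\alpha$ are at most $K\|r\|_0$.

Next take $\beta=0$. We have $F_j(0)>0$, $\langle y_j,u_j\rangle_0\ge0$, and
\[
|F_j(\xi)-F_j(0)|\le K\min(1,|\xi|)\le K|\xi|^{\alpha/2}.
\]
It follows that $-\langle F_jy_j,u_j\rangle_0\le K\|y\|_\alpha\|u\|_0\le K\|r\|_0(\|w\|_0+\|r\|_0)$. Now \eqref{eq:energy} gives $\|w\|_0\le K\|r\|_0$. The same bound follows for $u$ by \eqref{eq:aux}, and hence for $z$.

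\smallskip\noindent\textbf{Step 3: Homotopy.} We follow~\cite{MR97}. Call $\lambda$ good if every $r\in L^2$ supported in $[0,\infty)$ produces, from rest, a solution of \eqref{eq:forced} in $L^2$. Such a solution lies in $H^1(\R)$. For good $\lambda$, Step~2 and causality then give $\|z\|_{L^2[0,T]}\le\Gamma\|r\|_{L^2[0,T]}$ for all $T$.

The value $\lambda=0$ is good by Step~1. Let $\bar\ell>0$ be a Lipschitz constant of $B\varphi(C\,\cdot)$. Suppose that $\lambda$ is good and that $\lambda'\in[0,1]$ satisfies $|\lambda'-\lambda|\le1/(2\Gamma\bar\ell)$. A solution for $\lambda'$ solves the equation for $\lambda$ with forcing $r+(\lambda'-\lambda)B\varphi(Cz)$. Hence $\|z\|_{L^2[0,T]}\le2\Gamma\|r\|_0$ for all $T$, and $\lambda'$ is good. After finitely many steps, $\lambda=1$ is good.

\smallskip\noindent\textbf{Step 4: Exponential decay.} Let $z$ solve \eqref{eq:lure}, so that $|\dot z|\le K|z|$. The function $\min(t,1)z(t)$, extended by zero to $t<0$, solves \eqref{eq:forced} with $\lambda=1$. Its forcing is supported in $[0,1]$ and has norm at most $K|z(0)|$. By Step~3 and time invariance,
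\[
V(t):=\int_t^\infty|z|^2\le K|z(t)|^2=-K\dot V(t).
\]
So $V(t)\le Ke^{-t/K}|z(0)|^2$. Finally, $|\dot z|\le K|z|$ implies $|z(t)|^2\le2KV(t)$.
\end{proof}

\begin{remark}
The Lyapunov function in the proof of~\cite[Theorem~4]{M16} requires $\delta_j(\nu_j+R_j^{-1})>0$. Together with the condition stated there, this means $\nu_j,\delta_j>0$. That result is therefore contained in the case $LD=GV=\emptyset$ of Theorem~\ref{thm:conv}.
\end{remark}

\begin{remark}
The tuning that removes the Nadir in~\cite{JPM21,JCVM19} takes $\nu_j$ to be $R_j^{-1}$ plus the turbine gain, so $\rho_j>1$. By Theorem~\ref{thm:conv} with $\alpha=2$, it is globally exponentially stable in our model for arbitrary inverter limits and governor deadbands. No bound on the gains and no proportionality between buses is needed.
\end{remark}

\subsection{Necessity of the Condition}

Let $S\subset(0,\infty)\cup\{\gv\}$ be a set of types. An \emph{$S$-network} is any system \eqref{eq:swing}--\eqref{eq:gov} whose nonlinear devices have types in $S$ and whose linear inverters have $\nu_j\ge0$. All other data are arbitrary. A \emph{saturation} is a response curve of the form $\ell\max\{-\bar x,\min\{x,\bar x\}\}$ with $\ell,\bar x>0$. For an inverter, the slope $\ell$ can be absorbed into $\nu_j$ and $1/R_j$ without changing the ratio.

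\begin{theorem}[Exact Condition on the Ratios]\label{thm:exact}
The following are equivalent.
\begin{enumerate}
\item[(a)] $S\subset\mathcal I_\alpha$ for some $\alpha\in[0,2]$.
\item[(b)] The steady state of every $S$-network is globally exponentially stable.
\item[(c)] No $S$-network whose response curves are all saturations has a solution with periodic state and nonconstant $\omega$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:I}, the sets $\mathcal I_\alpha$ are thus precisely the maximal sets of types with property (b). The only one that admits governors is $\mathcal I_2$.

The proof has two parts. We first find finitely many devices that together supply energy at every harmonic up to some order. We then build a network that absorbs exactly this energy. Let $\mathcal T_m$ be the cone of real trigonometric polynomials $v(t)=\sum_{0<|k|\le m}v_ke^{\bi kt}$ with $v(0)=\max v$.

\begin{lemma}[Jointly Active Devices]\label{lem:active}
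If $S$ is contained in no $\mathcal I_\alpha$, then there are $m\ge1$ and finitely many $\sigma_j\in S$, $\tau_j>0$ and $v^j\in\mathcal T_m$ such that
\begin{equation}\label{eq:active}
\sum_j\re\big(f_{\sigma_j}(\tau_jk)\,v^j_k\big)<0\qquad(k=1,\dots,m).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. For each $m$, the vectors on the left of \eqref{eq:active} form a convex cone in $\R^m$ that misses the open negative orthant. By separation there is a nonzero $\mu\in[0,\infty)^m$ with
\begin{equation}\label{eq:adm}
\sum_{k=1}^m\mu_k\re\big(f_\sigma(\tau k)v_k\big)\ge0\qquad(\sigma\in S,\ \tau>0,\ v\in\mathcal T_m).
\end{equation}
We will show that some power law $\mu_k=k^\alpha$ satisfies \eqref{eq:adm} for all $m$, and deduce that $S\subset\mathcal I_\alpha$.

\smallskip\noindent\textbf{Step 1: Compactness.} Let $\psi_k$ stand for either $\mu_kf_\sigma(k)$ with $\sigma\in S$, or $\mu_k$. In both cases $\sum_{k=1}^m\re(\psi_kv_k)\ge0$ on $\mathcal T_m$; for the second, let $\tau\to0$ in \eqref{eq:adm}. Put $\psi_0=0$ and $\psi_{-k}=\overline{\psi_k}$.

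If $\zeta_0,\dots,\zeta_m\in\C$ have sum zero, then $\sum_a|\zeta_a|^2-|\sum_a\zeta_ae^{\bi at}|^2$ belongs to $\mathcal T_m$. So the Hermitian form $-\sum_{a,b}\psi_{a-b}\zeta_a\overline{\zeta_b}$ is nonnegative on such vectors. Apply the Cauchy--Schwarz inequality to $\mathbf e_{k+l}-\mathbf e_l$ and $\mathbf e_0-\mathbf e_l$, where the $\mathbf e_a$ are unit vectors. This gives a familiar inequality for negative definite functions,
\begin{equation}\label{eq:CS}
|\psi_{k+l}-\psi_k-\psi_l|^2\le4\re\psi_k\,\re\psi_l\qquad(k,l\ge1,\ k+l\le m).
\end{equation}
With $\psi=\mu$ we get $\sqrt{\mu_{k+l}}\le\sqrt{\mu_k}+\sqrt{\mu_l}$. Hence $\mu_k\le k^2\mu_1$, and we may normalize $\mu_1=1$.

For each $m$, the sequences in $\prod_{k\ge1}[0,k^2]$ that satisfy $\mu_1=1$ and \eqref{eq:adm} therefore form a nonempty convex set, compact in the product topology. These sets decrease with $m$. Their intersection $\mathcal K$ is nonempty, compact and convex. It consists of all nonnegative sequences with $\mu_1=1$ that satisfy \eqref{eq:adm} for every $m$.

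\smallskip\noindent\textbf{Step 2: A multiplicative weight.} Define $(T_l\mu)_k=\mu_{lk}$. If $\mu\in\mathcal K$, then $T_l\mu$ satisfies \eqref{eq:adm}, as one sees by testing $\mu$ with $v(lt)$ and $\tau/l$. Thus $\mu\mapsto(\mu+T_l\mu)/(1+\mu_l)$ maps $\mathcal K$ continuously into itself.

We find a common eigenvector of the $T_l$ by the usual Krein--Rutman argument. Start from $\mathcal K_1=\mathcal K$. For $l\ge2$ the map above preserves $\mathcal K_{l-1}$, because the operators $T_l$ commute. By the Schauder--Tychonoff theorem it has a fixed point there, which is an eigenvector of $T_l$ with some eigenvalue $\lambda_l$. Let $\mathcal K_l=\{\mu\in\mathcal K_{l-1}:T_l\mu=\lambda_l\mu\}$, again nonempty, compact and convex. Any $\mu\in\bigcap_l\mathcal K_l$ satisfies $\mu_{kl}=\mu_k\mu_l$ for all $k,l$. Fix such a $\mu$.

\smallskip\noindent\textbf{Step 3: The weight is a power law.} Since $1\in\mathcal I_0$, the set $S$ contains a type $\sigma\ne1$, and then $f_\sigma(1)\ne f_\sigma(\infty)$. Suppose that $\mu_l<1$ for some $l\ge2$. Along $k=l^N$, $N\to\infty$, we have $\psi_k\to0$, so \eqref{eq:CS} gives $\psi_{k+1}\to\psi_1$. The two choices of $\psi$ yield $\mu_{k+1}\to1$ and $\mu_{k+1}f_\sigma(k+1)\to f_\sigma(1)$, a contradiction. Hence $\mu_l\ge1$ for all $l$.

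We now use Ostrowski's argument for absolute values~\cite{O16}. For $k,l\ge2$, expand $k^N$ in base $l$. Since $\sqrt\mu$ is subadditive and multiplicative,
\[
\mu_k^{N/2}\le l\,(1+N\log_lk)\,\mu_l^{(N/2)\log_lk}.
\]
Letting $N\to\infty$ gives $\log\mu_k/\log k\le\log\mu_l/\log l$. By symmetry, $\mu_k=k^\alpha$ for a single $\alpha$. Since $1\le\mu_k\le k^2$, we have $\alpha\in[0,2]$.

\smallskip\noindent\textbf{Step 4: The sign of the kernel.} Fix any $\sigma\in S$ and a real $\chi\in C_c^\infty(\R\setminus\{0\})$. For small $\tau$, regard $\chi(t/\tau)$ as a smooth function on the circle $[-\pi,\pi]$, with Fourier partial sums $\chi_m$. After its mean is removed, $-(\chi_m-\chi_m(0))^2$ belongs to $\mathcal T_{2m}$. Moreover, $(\chi_m-\chi_m(0))^2$ converges with all derivatives to $\chi(t/\tau)^2$, whose Fourier coefficients are $\frac\tau{2\pi}\widehat{\chi^2}(\tau k)$. So \eqref{eq:adm} gives
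\[
\tau\sum_{k\ne0}|\tau k|^\alpha f_\sigma(\tau k)\,\widehat{\chi^2}(\tau k)\le0 .
\]
As $\tau\to0$ this Riemann sum tends to $\int|\xi|^\alpha f_\sigma(\xi)\widehat{\chi^2}(\xi)\,d\xi$. By \eqref{eq:LK}, that integral equals $-2\pi\int\kappa(t)\chi(-t)^2dt$. Since $\chi$ is arbitrary, $\kappa\ge0$, and Lemma~\ref{lem:kernel} gives $\sigma\in\mathcal I_\alpha$. Thus $S\subset\mathcal I_\alpha$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:conv} shows that (a) implies (b), and (b) clearly implies (c). Assume that (a) fails, and take the data of Lemma~\ref{lem:active}. We construct a $2\pi$-periodic solution. Subscripts $k,l$ now denote Fourier coefficients, and $\|w\|^2=\sum_l|w_l|^2$.

\smallskip\noindent\textbf{Step 1: The devices.} Adding a small positive multiple of $\cos t$ to each $v^j$ preserves \eqref{eq:active} and makes $0$ its only maximizer on the circle. For $\vartheta>0$ let
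\[
u^j=\ell_j\max\{v^j-v^j(0)+\vartheta,\,0\},
\]
with $\ell_j$ chosen so that $u^j$ has mean $1$. As $\vartheta\to0$, the support of $u^j$ shrinks to $0$, so $u^j_k\to1$. Fix $\vartheta$ so small that
\begin{equation}\label{eq:active2}
\sum_j\re\big(f_{\sigma_j}(\tau_jk)\,v^j_k\,\overline{u^j_k}\big)<0\qquad(k=1,\dots,m).
\end{equation}
Let device $j$ have type $\sigma_j$ and $F_j(\xi)=f_{\sigma_j}(\tau_j\xi)$. For an inverter this means $\nu_j=1$, $R_j=\sigma_j$ and $\delta_j=\sigma_j/\tau_j$. Give it the saturation $\phi_j$ with slope $\ell_j$ and level $\bar x_j=c_j(0)\bar\omega-v^j(0)+\vartheta$. For a large enough common constant $\bar\omega$, each level is positive and
\[
\phi_j\big(v^j-c_j(0)\bar\omega\big)=u^j-\ell_j\bar x_j .
\]

Add a second copy of each device, with the shifted waveform $v^j(t+1)$. Place each of the resulting $n_0$ devices at its own bus, called a port. Let $\omega^0$ be the vector of port frequencies with entries $\bar\omega-c_j^{-1}v^j$. Let $\mathcal Q$ map periodic port frequencies to the periodic device outputs, so that its $j$th entry applies $-c_j$, $\phi_j$ and $h_j$ in turn. This map is Lipschitz for $\|\cdot\|$. By \eqref{eq:F} and \eqref{eq:active2}, $q^0=\mathcal Q(\omega^0)$ satisfies
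\[
\re\big((\omega^0_k)^\h q^0_k\big)>0\qquad(k=1,\dots,m).
\]
In particular $\omega_k^0\ne0$. It has two entries in the nonreal ratio $e^{\bi k}$, so its real and imaginary parts are linearly independent.

We now fix three constants. Choose $\eta>0$ so that $\re((\omega^0_k)^\h\zeta_k)>0$ for all $k\le m$ on the compact convex set
\[
Z=\{(\zeta_1,\dots,\zeta_m)\in(\C^{n_0})^m:\ |\zeta_k-q_k^0|\le2\eta\text{ for all }k\}.
\]
Let $\mathcal B$ be the set of real periodic $w$ with $w_l=0$ for $|l|\le m$ and $\|w\|\le\eta'$. Choose $\eta'>0$ so that $\|\mathcal Q(\omega^0+w)-q^0\|\le\eta$ on $\mathcal B$. Finally set $\bar M=2(\|q^0\|+\eta)/\eta'$.

\smallskip\noindent\textbf{Step 2: Interpolation data.} Let $\mathcal A$ be the set of vectors $a\in\{0,1\}^{n_0}$ with $n_a\in\{1,2\}$ nonzero entries. The matrices $aa^T$ form a basis of the real symmetric matrices, and $W=\sum_aaa^T\succ0$. We claim that there are continuous functions $\varkappa_{ka}$ on $Z$, with positive imaginary parts, such that
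\begin{equation}\label{eq:interp}
\Big(-k^2\bar MI+\sum_{a\in\mathcal A}\varkappa_{ka}(\zeta)\,aa^T\Big)\omega_k^0=\bi k\zeta_k\qquad(k=1,\dots,m).
\end{equation}
Fix $k$, and take every imaginary part equal to $\gamma=k\re((\omega_k^0)^\h\zeta_k)/((\omega_k^0)^\h W\omega_k^0)>0$. It remains to find a real symmetric $G$ with
\[
G\omega_k^0=b:=\bi k\zeta_k+k^2\bar M\omega_k^0-\bi\gamma W\omega_k^0 .
\]
Let $X=[\re\omega_k^0,\ \im\omega_k^0]$, $U=[\re b,\ \im b]$ and $X^+=(X^TX)^{-1}X^T$. By the choice of $\gamma$, the number $(\omega_k^0)^\h b$ is real, which says that $X^TU$ is symmetric. Hence $G=UX^++(UX^+)^T(I-XX^+)$ is symmetric, and $GX=U$. Expanding $G$ in the basis $aa^T$ gives the real parts.

\smallskip\noindent\textbf{Step 3: The network.} As in Foster's synthesis of circuits, we realize \eqref{eq:interp} with resonators. Let $\zeta\in Z$, $\epsilon>0$ and $s_{ka}=-1/\varkappa_{ka}(\zeta)$, so that $\im s_{ka}>0$. Give each port inertia $\bar M$ and damping $\epsilon$. For each $k\le m$ and $a\in\mathcal A$, add a bus without devices. Join it by lines of susceptance $\epsilon$ to the $n_a$ ports selected by $a$, and give it
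\[
\text{inertia }\ (n_a\epsilon-\epsilon^2\re s_{ka})/k^2,\qquad\text{damping }\ \epsilon^2\im s_{ka}/k .
\]
The graph is connected. For small $\epsilon$, all these parameters are positive throughout $Z$.

The $l$th harmonic of \eqref{eq:swing}, for $l\ge1$, reads $(\diag(-l^2M_i+\bi ld_i)+L_B)\omega_l=\bi lq_l$, with zero injection at the added buses. The diagonal entry of bus $(k,a)$ is
\[
\Delta_{ka}(l)=n_a\epsilon\Big(1-\frac{l^2}{k^2}\Big)+\epsilon^2\Big(\frac{l^2}{k^2}\re s_{ka}+\bi\,\frac lk\im s_{ka}\Big)\ne0 .
\]
Eliminating the added buses leaves the port equations $Q_l(\zeta)\omega_l=\bi lq_l$, where
\[
Q_l(\zeta)=(-l^2\bar M+\bi l\epsilon)I+\sum_{k,a}\Big(\epsilon\diag(a)-\frac{\epsilon^2aa^T}{\Delta_{ka}(l)}\Big).
\]
For $l=k$ we have $-\epsilon^2/\Delta_{ka}(k)=\varkappa_{ka}$. For $l\ne k$, the quantity $|1-l^2/k^2|/l^2$ is bounded below by a positive constant depending only on $m$, so $\epsilon^2/\Delta_{ka}(l)=O(\epsilon)$. Therefore, uniformly in $l\ge1$ and $\zeta\in Z$,
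\[
Q_l(\zeta)=-l^2\bar MI+\mathbf 1_{l\le m}\sum_a\varkappa_{la}(\zeta)\,aa^T+O(l\epsilon).
\]
In view of \eqref{eq:interp}, we can fix $\epsilon$ so that on all of $Z$
\begin{equation}\label{eq:approx}
\Big|\frac{Q_k(\zeta)\omega_k^0}{\bi k}-\zeta_k\Big|\le\eta\quad(k\le m),\qquad
\|Q_l(\zeta)^{-1}\|\le\frac2{l^2\bar M}\quad(l>m).
\end{equation}

\smallskip\noindent\textbf{Step 4: An exact solution.} For $(\zeta,w)\in Z\times\mathcal B$, let $q=\mathcal Q(\omega^0+w)$ and define $(\zeta',w')$ by
\[
\zeta_k'=q_k+\zeta_k-\frac{Q_k(\zeta)\omega_k^0}{\bi k}\quad(k\le m),\qquad
w_l'=\overline{w_{-l}'}=\bi l\,Q_l(\zeta)^{-1}q_l\quad(l>m),
\]
with $w_l'=0$ for $|l|\le m$. By \eqref{eq:approx}, we have $|\zeta_k'-q_k^0|\le2\eta$ and $\|w'\|\le\|\dot w'\|\le2\|q\|/\bar M\le\eta'$. So the map sends $Z\times\mathcal B$ into a compact subset of itself. It is continuous, because each coefficient is continuous and the tails of $w'$ are uniformly small.

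Schauder's theorem gives a fixed point $(\zeta,w)$. In the network defined by this $\zeta$, the port frequencies $\omega=\omega^0+w$ and the outputs $q=\mathcal Q(\omega)$ satisfy $Q_l\omega_l=\bi lq_l$ for every $l\ge1$.

Give the frequency of bus $(k,a)$ the mean $\bar\omega$ and the coefficients $\epsilon a^T\omega_l/\Delta_{ka}(l)$, $l\ge1$. At each bus, let the phase be $\bar\omega t$ plus the zero-mean primitive of the frequency minus $\bar\omega$. Let $p_i$ be $d_i\bar\omega$ minus the mean device output at bus $i$. Then every harmonic of \eqref{eq:swing} holds, including the zeroth. The device equations hold by the definition of $\mathcal Q$. All state variables are periodic and in $H^1$ on the circle, so they form a classical solution. Its frequencies are nonconstant because $\omega_1^0\ne0$. Thus (c) fails.
\end{proof}

\begin{remark}\label{rem:passive}
Let $\sigma$ be a ratio larger than $1$, or $\gv$. Since $\sigma\notin\mathcal I_0$, Step~4 in the proof of Lemma~\ref{lem:active} shows that \eqref{eq:adm} fails for $\mu_k\equiv1$. Step~1 above then gives a saturating device of type $\sigma$ and a periodic input with $\int_0^{2\pi}(\omega-\bar\omega)q\,dt>0$. This device is not passive, and neither is its bus when $d_i$ is small. So the cases $\alpha>0$ of Theorem~\ref{thm:conv} do not follow from passivity of the buses.
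\end{remark}

\section{Numerical Illustrations}\label{sec:num}

For $\alpha=1$, integration by parts in \eqref{eq:g} gives $g_1(t)=t^2e^{-t}\operatorname{Ei}(t)-t$, where $\operatorname{Ei}$ is the exponential integral. Numerically, its extreme values occur near $t=0.619$ and $t=4.55$, which gives
\[
I_1\approx[0.44,\ 3.23].
\]
Without nonlinear governors, lag and lead inverters in this range can be mixed freely.

The simulations of~\cite{M16} use $R_j=15$ and $d_i=0.1+1/15=1/6$. They take $\nu_j=0.9$ to reduce the Nadir and $\nu_j=0.01$ to reduce noise. The ratios are $13.5\in I_2$ and $0.15\in I_0$, so either tuning alone remains stable under arbitrary power limits on every network.

The two ratios share no interval. Indeed, $g_1(1)<-0.30$ and $g_1(3)>1.45$ imply $I_1\subset(0.3,\,4.4)$. By Lemma~\ref{lem:I}, the ratio $0.15$ then requires $\alpha<1$, and $13.5$ requires $\alpha>1$. Theorem~\ref{thm:exact} yields an oscillating network that uses only these two ratios, with suitable gains, filter speeds and dampings.

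The damping used in~\cite{M16} is enough to exclude this. Take one inverter per bus, $\ell_j=1$ and $\alpha=2$. The right side of \eqref{eq:cond} is $0$ at the lead buses, and $\frac1{15}\cdot\frac{0.85}{1.15}<0.05<\frac16$ at the lag buses. With that damping, any mixture of the two tunings is globally exponentially stable on any topology. The choice $\alpha=0$ would instead ask for $d_i>0.77$ at the lead buses.

\section{Concluding Remarks}\label{sec:end}

We have extended the convergence guarantee of iDroop to inverters with power limits and deadbands, and found all the sets of lead--lag ratios for which it holds without further restrictions. The maximal sets form a one-parameter family. Nonlinear governors with first-order turbines single out its lead end.

The results assume lossless linear power flows, and a filter that receives no anti-windup feedback from the delivered power. The converse ranges over all networks, dampings and filter speeds. Its counterexamples are lightly damped and may be large, and we do not claim that their periodic solutions are attracting. For a prescribed damping level, we have shown only that condition \eqref{eq:cond} is sufficient.

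\end{document}
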